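# THE LIMITING CLUSTER SIZE DISTRIBUTION OF GAUSSIAN EXTREMES

Claude

*Autonomous unpublished manuscript*

Stationary Gaussian sequences are the standard example of dependence without clustering of extremes. We show that their extremes can cluster, but only in a restricted way. Suppose that the exceedance point processes of such a sequence have compound Poisson limits, with extremal index $\theta>0$ and cluster size distribution $\pi$. Then either $\pi$ is the unit mass at one, or $\pi$ has infinite variance and the correlations have limit superior one. Conversely, for every $\theta\in(0,1)$ and $\alpha\in[1,2]$ we construct an ergodic stationary Gaussian sequence which satisfies the usual long range dependence condition, has extremal index $\theta$, and has an explicit cluster size distribution with mean $1/\theta$ and tail $m^{-\alpha+o(1)}$. No other tail exponent is possible. Every extremal index in $(0,1)$ also occurs, with clusters of size one, for correlations bounded by $\omega(h)/\log h$ at large lags, where $\omega$ tends to infinity arbitrarily slowly. This fails for bounded $\omega$. We derive consequences for the decompounding and blocks estimators of $\pi$.

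**1. Introduction.** Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence with a continuous marginal distribution, and let $u_n(\tau)$ be the level exceeded with probability $\tau/n$. The exceedances of this level define the point process
$$N_n^{(\tau)}(B)=\sum_{t=1}^n 1_{\{t/n\in B,\;X_t>u_n(\tau)\}},\qquad B\subset(0,1].$$
Under the long range dependence condition $\Delta(u_n(\tau))$ recalled in Section 3, its only possible limits are compound Poisson processes [12]. Clusters arrive at rate $\theta\tau$, where $\theta$ is the extremal index, and their sizes follow a distribution $\pi$ on $\{1,2,\dots\}$. Every $\pi$ arises from some stationary sequence [6]. The mean of $\pi$ is at most $1/\theta$, and the inequality can be strict [1, 19].

Estimators of $\pi$ have been studied in [8, 11, 18]. Robert [18] estimates the law of the number of exceedances in a block and then inverts Panjer's recursion. His consistency theorem does not assume that the members of a cluster lie within a bounded distance of each other. It therefore covers clusters that cannot be seen in the tail of any finite-dimensional distribution. In exchange, it requires that the number of exceedances has a bounded moment of some order larger than two. This raises two questions. Do such clusters exist in a classical family of models? If so, is the second moment only a technical threshold?

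Gaussian sequences are the natural test case, since two jointly normal variables with correlation less than one are asymptotically independent. Write $\rho(h)$ for the correlation at lag $h$. If $\rho(h)\log h\to0$, the limit is Poisson and $\theta=1$; see [4], Chapters 4 and 5 of [15] for somewhat weaker conditions, and the survey [9]. If $\rho(h)\log h$ has a finite positive limit, the limit is a Cox process and there is no extremal index ([17] and Chapter 6 of [15]). Compound Poisson behavior is known for triangular arrays, in which the correlations change with $n$ [13]. We are not aware of an earlier example of a single stationary Gaussian sequence with $0<\theta<1$ or with $\pi(1)<1$, nor of a result that restricts $\pi$ without assumptions on $\rho$.

In the present paper we answer both questions for this family. Write $\bar\pi(m)=\sum_{i>m}\pi(i)$.

- If a stationary Gaussian sequence has compound Poisson limits with $\theta>0$ and $\pi(1)<1$, then $\pi$ has infinite variance, $\bar\pi(m)\ge m^{-2-o(1)}$, and $\limsup_{h\to\infty}\rho(h)=1$ (Theorem 4.1).
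- Such sequences exist for every $\theta\in(0,1)$ and every tail exponent $\alpha\in[1,2]$. They satisfy $\Delta(u_n(\tau))$, and $\pi$ has mean $1/\theta$ (Theorem 4.2).
- Even for correlations tending to zero, every $\theta\in(0,1)$ occurs as soon as $\rho(h)\log h$ is allowed to be unbounded (Theorem 4.3).

Thus two is the exact critical moment order for the sizes of Gaussian clusters, and the moment condition of [18] forces $\theta=1$ for a Gaussian sequence. The estimators of [18] nevertheless remain consistent for the sequences of Theorem 4.2, while the classical blocks estimator fails for a wide range of block lengths. We determine the attainable tail exponents, but we do not describe every attainable $\pi$.

The restrictions on $\pi$ come from resampling a small part of the Gaussian randomness. Invariance under such a perturbation was used in [5] to identify the extremal process of the Gaussian free field. Here there is no covariance structure to exploit, and we combine the perturbation with reversibility and a martingale argument. The clustering examples have Riesz products as spectral measures. Near a high value they behave like sums of many independent Hüsler–Reiss vectors [14], each of which rarely matters. The examples with vanishing correlations adapt the loss of mass at the critical point of the random energy model [7]. A different, heavy-tailed model whose extremal index is not determined by its finite-dimensional tails is studied in [3].

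Section 2 defines the cluster size distributions, and Section 3 states the conditions. The main results are in Section 4, and Section 5 treats the estimators. All proofs are in Section 6.

**2. Defining the cluster size distributions.** A *configuration* is a point measure $\xi$ on $\mathbb R$ that is finite on every half-line $(y,\infty)$. We write $\xi(f)=\int f\,d\xi$. For $1<\alpha\le2$, put $\beta=1/\alpha$ and $\Lambda_\beta(dy)=\beta e^{-\beta y}dy$. We define measures $\nu_\alpha$ on configurations as follows.

The measure $\nu_2$ is the image of $\Lambda_{1/2}$ under $y\mapsto\delta_y$. For $1<\alpha<2$, let $P_z$ be the law of a Poisson process with mean measure $z\Lambda_\beta$, and set
$$\nu_\alpha=\frac{\alpha-1}{\Gamma(2-\alpha)}\int_0^\infty P_z\,z^{-\alpha}\,dz .$$
In both cases, for $f\ge0$,
$$\int(1-e^{-\xi(f)})\,\nu_\alpha(d\xi)=\Big(\int(1-e^{-f})\,d\Lambda_\beta\Big)^{\alpha-1}.\tag{2.1}$$
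Finally, set $\nu_1=\sum_{i\ge1}2^{-i}\nu_{1+1/i}$. For each $\alpha\in[1,2]$, the set of configurations with a positive atom has $\nu_\alpha$-measure one. Let $\nu_\alpha^-$ be the restriction of $\nu_\alpha$ to the complement of this set.

The *sum measure* of a family $(\xi_i)$ of configurations is the convolution of the measures $\delta_0+\xi_i$. Its atoms are all finite sums formed by taking at most one atom from each $\xi_i$, including the empty sum $0$.

Fix $\theta\in(0,1)$. Let $\Omega^-$ be the sum measure of a Poisson family of configurations with intensity $\log(1/\theta)\,\nu_\alpha^-$, and let $\mathcal E$ be an independent standard exponential variable. We define $\pi_{\theta,\alpha}$ as the law of
$$\zeta=\Omega^-((-\mathcal E,0]).$$
The atoms of $\Omega^-$ will be the heights in a cluster relative to its maximum, and $\mathcal E$ will be the overshoot of that maximum. For $\alpha=2$, the atoms are the finite subset sums of a Poisson process on $(-\infty,0]$ with intensity $\frac12\log(1/\theta)e^{-y/2}$. For instance, $\pi_{\theta,2}(1)=2\int_1^\infty\theta^{x-1}x^{-3}dx$.

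PROPOSITION 2.1. *For $0<\theta<1$ and $1\le\alpha\le2$, $\pi_{\theta,\alpha}$ is a probability distribution on $\{1,2,\dots\}$ with mean $1/\theta$, and $\bar\pi_{\theta,\alpha}(m)=m^{-\alpha+o(1)}$ as $m\to\infty$.*

**3. Technical conditions.** From now on $(X_t)$ is a stationary Gaussian sequence with mean zero, variance one and correlation function $\rho$. The results also apply to continuous, strictly increasing transformations of $X_t$.

CONDITION (CP). There exist $\theta>0$ and a probability distribution $\pi$ on $\{1,2,\dots\}$ with the following property. For each $\tau>0$, the counts of $N_n^{(\tau)}$ on finitely many subintervals of $(0,1]$ converge jointly to those of a compound Poisson process with rate $\theta\tau$ and cluster size distribution $\pi$.

Under (CP), $P(\max_{1\le t\le n}X_t\le u_n(\tau))\to e^{-\theta\tau}$ for all $\tau>0$, which is the definition of the extremal index. Since $EN_n^{(\tau)}((0,1])=\tau$, Fatou's lemma gives
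$$\sum_{m\ge1}m\pi(m)\le1/\theta.\tag{3.1}$$

Let $\alpha_{n,l}(\tau)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $1\le t\le n-l$, where $A$ and $B$ are determined by the indicators of $\{X_i>u_n(\tau)\}$ for $1\le i\le t$ and for $t+l\le i\le n$, respectively. The condition $\Delta(u_n(\tau))$ requires that $\alpha_{n,l_n}(\tau)\to0$ for some $l_n=o(n)$.

Our negative results on $\pi$ use only (CP). Our examples satisfy both (CP) and $\Delta(u_n(\tau))$ for all $\tau>0$. Condition (C0) of [18] implies (CP), by Theorem 4.2 of [12], and includes the requirement that $\sup_nE[N_n^{(\tau)}((0,1])^p]<\infty$ for some $p>2$.

**4. Asymptotic properties of the exceedances.** We begin with the restrictions on $\pi$. No assumption is made on $\rho$.

THEOREM 4.1. *Suppose that a stationary Gaussian sequence satisfies (CP) with $\pi(1)<1$. Then:*

(i) *$\sum_m m^2\pi(m)=\infty$, and there is a constant $K$ such that $\bar\pi(m)\ge m^{-2}\exp(-K\sqrt{\log m})$ for all large $m$;*

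(ii) *$\limsup_{h\to\infty}\rho(h)=1$.*

In particular, apart from the unit mass $\delta_1$, no geometric or finitely supported distribution is a Gaussian cluster size distribution. If $\rho(h)\to0$, however slowly, then (CP) implies $\pi=\delta_1$.

COROLLARY 4.1. *Suppose that a stationary Gaussian sequence satisfies (CP) and that $\sup_nE[N_n^{(\tau)}((0,1])^2]<\infty$ for some $\tau>0$. Then $\theta=1$ and $\pi=\delta_1$. This applies in particular under Condition (C0) of [18].*

The next result shows that clusters do occur.

THEOREM 4.2. *Let $0<\theta<1$ and $1\le\alpha\le2$. There is an ergodic stationary Gaussian sequence with nonnegative correlations which satisfies $\Delta(u_n(\tau))$ for each $\tau>0$, and which satisfies (CP) with extremal index $\theta$ and $\pi=\pi_{\theta,\alpha}$. Moreover, for all $\tau>0$ and $0<\varepsilon<1$,*
$$P\Big(\max_{0<|h|\le n^{1-\varepsilon}}X_h>u_n(\tau)\;\Big|\;X_0>u_n(\tau)\Big)\to0.\tag{4.1}$$

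Together with (3.1), Proposition 2.1 and Theorem 4.1, this gives the following.

COROLLARY 4.2. *Let $0<\theta<1$ and $\alpha\ge0$. There is a stationary Gaussian sequence satisfying (CP) with extremal index $\theta$ and $\bar\pi(m)=m^{-\alpha+o(1)}$ if and only if $1\le\alpha\le2$.*

Theorem 4.1(ii) rules out clusters when $\rho(h)\to0$, but it does not force $\theta=1$. We end this section with the exact decay rate that does.

THEOREM 4.3. (i) *If a stationary Gaussian sequence has an extremal index and $\sup_{h\ge1}\rho(h)\log h<\infty$, then the extremal index equals one.*

(ii) *Let $0<\theta<1$ and $\omega(h)\to\infty$. There is a stationary Gaussian sequence with $0\le\rho(h)\le\omega(h)/\log h$ for all large $h$, which satisfies $\Delta(u_n(\tau))$ for each $\tau>0$, and which satisfies (CP) with extremal index $\theta$ and $\pi=\delta_1$. It has a spectral density bounded away from zero.*

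Part (i) is a simple variant of Berman's argument [4] and is included to show that (ii) is sharp. By the last assertion of (ii), the example is a causal linear process with i.i.d. normal innovations. It is a Gaussian instance of strict inequality in (3.1).

**5. Consequences for the estimators.** Split the sample into $k_n=\lfloor n/r_n\rfloor$ blocks of length $r_n$. Let $\hat p_n(m)$ be the proportion of blocks with $m$ exceedances of the $(\lfloor k_n\tau\rfloor+1)$th largest of $X_1,\dots,X_{k_nr_n}$. In [18], $\theta$ is estimated by $\hat\theta_n=-\tau^{-1}\log\hat p_n(0)$. The estimator $\hat\pi_n(m)$ is obtained by solving Panjer's recursion
$$mp(m)=-\log p(0)\sum_{i=1}^m i\pi(i)p(m-i)$$
for $\pi$, with $p=\hat p_n$. At each step the solution is truncated so that it is nonnegative and the total mass is at most one.

The blocks estimator $\tilde\pi_n(m)$ of [11] uses a level $u_{s_n}(\tau)$ with $r_n=o(s_n)$. It is the proportion of blocks with $m$ exceedances among the blocks with at least one.

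PROPOSITION 5.1. *Consider a sequence given by Theorem 4.2, and fix $\tau>0$.*

(i) *If $r_n\to\infty$ and $r_n=o(n)$, then $\hat\theta_n\to\theta$ and $\hat\pi_n(m)\to\pi_{\theta,\alpha}(m)$ in probability for every $m\ge1$.*

(ii) *If $s_n\to\infty$, $s_n=o(n)$ and $r_n\le s_n^{1-\varepsilon}$ for some $0<\varepsilon<1$, then $\tilde\pi_n(1)\to1$ in probability, although $\pi_{\theta,\alpha}(1)<1$.*

**6. Proofs.** We write $K$ for constants that may vary from one occurrence to the next, and $\varphi$ and $\bar\Phi=1-\Phi$ for the standard normal density and tail. Put $L=\log n$. Unless stated otherwise, $u=u_n(1)$, so that $u^2=2L+O(\log L)$. The *height* of $t$ is
$$H_t=u(X_t-u).$$
We have $nP(H_t>x)\to e^{-x}$. Let $N_n(x)=\#\{1\le t\le n:H_t>x\}$. The expected number of observations between the levels $u+x/u$ and $u_n(e^{-x})$ tends to zero, so (CP) applies to the heights above $x$, with $\tau=e^{-x}$.

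We will use two elementary facts. First, let $Z_\lambda$ be compound Poisson with parameters $\lambda$ and $\pi$, where $\pi$ has finite mean. For $m>0$, as $\lambda\to0$,
$$\lambda^{-1}P(Z_\lambda>m)\to\bar\pi(m),\qquad \lambda^{-1}E[Z_\lambda;Z_\lambda>m]\to\sum_{i>m}i\pi(i).\tag{6.1}$$
Second, let $G,G'$ be jointly standard normal with correlation $c\le\rho_*<1$, and let $a,a'\ge1$. Then
$$P(G>a,G'>a')\le\bar\Phi(a)\bar\Phi(a')\Big\{1+Kc_+aa'\exp\Big(\frac{c_+aa'}{1+c_+}\Big)\Big\},\tag{6.2}$$
where $K$ depends only on $\rho_*$. Indeed, the derivative of the left side in $c$ is the joint density at $(a,a')$. For $0\le c\le\rho_*$ this density is at most $K\varphi(a)\varphi(a')e^{caa'/(1+c)}$, and $\varphi(a)\le2a\bar\Phi(a)$.

The proof of Theorem 4.1 rests on two lemmas.

LEMMA 6.1. *Under (CP), $\min_{1\le h\le n}u^2(1-\rho(h))\to\infty$.*

PROOF. It suffices to show that $(1-\rho(h))\log h\to\infty$. This also excludes $\rho(h)=1$ for $h\ge1$, which would give $\rho(kh)=1$ for all $k$.

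Suppose that $(1-\rho(h))\log h$ is bounded along a subsequence, and take $n=2h$. Given $H_t=y$, the height $H_{t+h}$ is normal with mean $\rho(h)y-u^2(1-\rho(h))$ and bounded variance. Hence there is a constant $A$ such that, for each fixed $x>0$ and all large $h$ in the subsequence,
$$P(H_{t+h}\le x-A\mid H_t>x)\le\theta/2.$$
If the first half of the sample contains a height above $x$, then either both halves contain a height above $x-A$, or some $t\le h$ has $H_t>x$ and $H_{t+h}\le x-A$. By (CP),
$$1-\exp(-\theta e^{-x}/2)\le(\theta e^{A-x}/2)^2+\theta e^{-x}/4 .$$
This is false for large $x$. □

The next lemma holds for an arbitrary covariance matrix. It concerns Gaussian variables which are individually unlikely to reach zero. If one of them does, then with high probability many of them lie near $-T$.

LEMMA 6.2. *Let $a>0$ and $0<\varepsilon<1$. There exist $R,\eta,T_0>0$ with the following property. Let $T\ge T_0$, and let $Y=(Y_k)$ be a finite Gaussian vector with $\operatorname{Var}Y_k=v_k\ge4T^2$ and $EY_k=-b_kv_k$, where $1/2\le b_k\le2$. Put*
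$$\Sigma_T(Y)=T^{-1/2}\sum_ke^{Y_k/2}1_{\{|Y_k+T|\le R\sqrt T\}}.$$
*Then $P(\min_k|Y_k|\le a,\ \Sigma_T(Y)\le\eta)\le3\varepsilon$.*

PROOF. Set $R^2=10/\varepsilon$, $T_0=\max(a^2,R^2)$, $C_a=2ae^{(a+1)/2}$ and $\eta=\varepsilon^2/(2C_a)$. Let $\mathcal G=\{y:\Sigma_T(y)\le\eta\}$ and $I=[-T-R\sqrt T,-T+R\sqrt T]$.

Write $Y=EY+B(1)$, where $B$ is a Brownian motion with the covariance matrix of $Y$, and let $B'$ be an independent copy of $B$. For each $k$, put $t_k=T/(b_kv_k)\le1/(2T)$ and
$$Y^{(k)}=EY+B(1-t_k)+B'(t_k).$$
The pair $(Y,Y^{(k)})$ is exchangeable. Given $Y$, the coordinate $Y^{(k)}_k$ is normal with mean $(1-t_k)Y_k-T$ and variance $T(2-t_k)/b_k\in[T/2,4T]$.

If $|Y_k|\le a$, Chebyshev's inequality gives
$$P(Y^{(k)}_k\notin I\mid Y)\le\frac{a^2+4T}{R^2T}\le\frac\varepsilon2.\tag{6.3}$$
Now let $Y_k\in I$ and $|z|\le a$, and put $y=z-(1-t_k)Y_k$. Then $y\ge-Y_k-a-1$. The conditional density of $Y^{(k)}_k$ at $z$ is at most $T^{-1/2}\exp\{-(y+T)^2/(8T)\}\le T^{-1/2}e^{-y/2}$. Therefore, if $Y_k\in I$,
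$$P(|Y^{(k)}_k|\le a\mid Y)\le C_aT^{-1/2}e^{Y_k/2}.\tag{6.4}$$

Let $F$ be the event in the statement. Partition it into events $F_k$ according to the first $k$ with $|Y_k|\le a$. Consider the martingale $M(s)=P(Y\in\mathcal G\mid B(r),r\le s)$. Stopping it at the first of the times $1-t_k$ at which it is below $\varepsilon$ gives
$$P\big(Y\in\mathcal G,\ \min_kM(1-t_k)<\varepsilon\big)\le\varepsilon.$$
Since $P(Y^{(k)}\in\mathcal G\mid B)=M(1-t_k)$, it follows that $\sum_kP(F_k,Y^{(k)}\in\mathcal G)\ge\varepsilon(P(F)-\varepsilon)$. Using (6.3), then exchangeability, and then (6.4), we obtain
$$\begin{aligned}\frac\varepsilon2P(F)-\varepsilon^2&\le\sum_kP\big(|Y_k|\le a,\ Y^{(k)}\in\mathcal G,\ Y^{(k)}_k\in I\big)\\&=\sum_kP\big(|Y^{(k)}_k|\le a,\ Y\in\mathcal G,\ Y_k\in I\big)\\&\le C_aE[\Sigma_T(Y);Y\in\mathcal G]\le\varepsilon^2/2 .\end{aligned}$$
Hence $P(F)\le3\varepsilon$. □

PROOF OF THEOREM 4.1(i). Put $\varepsilon=\theta(1-\pi(1))/8$ and $a=\log(1/\varepsilon)$. Take $R,\eta,T_0$ from Lemma 6.2 and fix $T\ge T_0$. Let $x>0$ be large and $\tau=e^{-x}$.

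Let $F_n$ be the event that two distinct indices $i,k\in\{1,\dots,n\}$ with $\rho(k-i)\ge0$ have heights in $(x,x+a]$. By (6.2), the expected number of negatively correlated pairs with both heights above $x$ is at most $\tau^2+o(1)$. Hence, for small $\tau$,
$$\liminf_nP(F_n)\ge\theta\tau e^{-\theta\tau}(1-\pi(1))-\tau e^{-a}-\tau^2\ge4\varepsilon\tau .$$

Fix $i$ and condition on $H_i=y\in(x,x+a]$. Let $Y^i$ be the vector of differences $H_k-H_i$, over the indices $k\ne i$ in $\{1,\dots,n\}$ with $\rho(k-i)\ge0$. Its coordinates have variances $v_k=u^2(1-\rho(k-i)^2)$ and means $-b_kv_k$, where
$$b_k=\frac{1+y/u^2}{1+\rho(k-i)}.$$
By Lemma 6.1, the assumptions of Lemma 6.2 hold for large $n$, uniformly in $i$ and $y$. Integrating over $y$ and summing over $i$, we get
$$\liminf_nP\big(H_i>x\text{ and }\Sigma_T(Y^i)>\eta\text{ for some }i\big)\ge4\varepsilon\tau-3\varepsilon\tau=\varepsilon\tau.\tag{6.5}$$

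Let $\mathcal J_T=\{j\in\mathbb Z:|j-T|\le R\sqrt T+1\}$. If $H_i>x$, grouping the coordinates of $Y^i$ into the intervals $(-j,-j+1]$ gives
$$\Sigma_T(Y^i)\le T^{-1/2}\sum_{j\in\mathcal J_T}e^{(1-j)/2}N_n(x-j).$$
So the event in (6.5) implies that $N_n(x-j)>\eta'e^{j/2}$ for some $j\in\mathcal J_T$, where $\eta'=\eta e^{-1/2}/(2R+3)$. Apply a union bound and (CP), divide by $\tau$, and let $\tau\to0$. By (6.1),
$$\sum_{j\in\mathcal J_T}e^j\,\bar\pi(\eta'e^{j/2})\ge\varepsilon/\theta\qquad\text{for all }T\ge T_0.\tag{6.6}$$

It follows that the series $\sum_{j\ge0}e^j\bar\pi(\eta'e^{j/2})$ diverges. It is at most $K\sum_mm^2\pi(m)$, which proves the first assertion. For the second, let $m$ be large and choose $T$ with $\eta'\exp\{(T-R\sqrt T-1)/2\}=m$. Then $T=2\log m+O(\sqrt{\log m})$, and (6.6) gives $|\mathcal J_T|\,e^{T+R\sqrt T+1}\bar\pi(m)\ge\varepsilon/\theta$. □

PROOF OF THEOREM 4.1(ii). Suppose that $\limsup\rho(h)<1$. By Lemma 6.1, there is $\rho_*\in[0,1)$ with $\rho(h)\le\rho_*$ for all $h\ge1$. We show that $\pi(1)=1$.

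Fix $R>0$, a large $T$, and $\tau=e^{-x}$. Let $W$ be an independent copy of $X$. Put $t=T/u^2$ and $X'=(1-t)X+\sqrt{t(2-t)}\,W$. The pair $(X,X')$ is exchangeable, and the heights of $X'$ are
$$H'_k=(1-t)H_k-T+\sqrt{T(2-t)}\,W_k.$$
Let $F$ be the event that at least two of $H'_1,\dots,H'_n$ exceed $x$. By (CP) and (6.1),
$$\lim_{\tau\to0}\tau^{-1}\lim_nP(F)=\theta(1-\pi(1)).\tag{6.7}$$

Define $\mathcal J_T$ as above. Call an index $k$ *central* if $H_k\in(x-j,x-j+1]$ for some $j\in\mathcal J_T$. Put $j^*=\max\mathcal J_T$ and $Q=N_n(x-j^*)$. The number of central indices is at most $Q$, and $EQ\to\tau e^{j^*}$. Set $\kappa=(1-\rho_*)/(1+\rho_*)$ and $M=e^{\kappa T/2}$, and let $M_1>M$. The event $F$ is covered by the following four events.

(a) *Some noncentral $k$ has $H_k'>x$.* Given $H'_k>x$, the variable $H_k-x+T$ converges in law to $\mathcal E+\sqrt{2T}\,G$, where $G$ is standard normal and independent of $\mathcal E$. This limit has second moment $2+2T\le4T$. So the event has probability at most $4\tau/R^2+o(1)$.

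(b) *$Q\le M$, and two central indices have $H'_k>x$.* For a central index, $H'_k>x$ requires $W_k>w-o(1)$, where $w=(2T-R\sqrt T-2)/\sqrt{2T}$. For $k\ne l$ we have $P(W_k+W_l>2w)\le\exp\{-w^2/(1+\rho_*)\}$. Also $E[Q^2;Q\le M]\le M\,EQ$. The upper limit of the probability is therefore at most
$$\tau Me^{j^*}e^{-w^2/(1+\rho_*)}=\tau\exp\{-\kappa T/2+O(\sqrt T)\}.$$

(c) *$M<Q\le M_1$, and some central index has $H'_k>x$.* Put $g_j=\bar\Phi((T+j-1)/\sqrt{2T})$. The probability is at most
$$\sum_{j\in\mathcal J_T}(g_j+o(1))\,E[N_n(x-j);M<Q\le M_1].$$
Each expectation is at most $E[N_n(x-j);\sqrt M<N_n(x-j)\le M_1]+EQ/\sqrt M$. By (CP), its upper limit is at most
$$E[Z_{\theta\tau e^j};Z_{\theta\tau e^j}>\sqrt M]+\tau e^{j^*}/\sqrt M,$$
which does not depend on $M_1$. Moreover, summing a geometric series gives $\sum_{j\in\mathbb Z}e^jg_j\le5Ee^{\sqrt{2T}G-T}=5$.

(d) *$Q>M_1$.* This has probability at most $EQ/M_1$.

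Let $n\to\infty$ and then $M_1\to\infty$. Divide by $\tau$ and let $\tau\to0$. By (6.1) and (6.7),
$$\theta(1-\pi(1))\le\frac4{R^2}+e^{-\kappa T/2+O(\sqrt T)}+5\theta\sum_{m>\sqrt M}m\pi(m)+\frac{5e^{2R\sqrt T+2}}{\sqrt M}.$$
Now let $T\to\infty$, using (3.1), and then $R\to\infty$. □

PROOF OF PROPOSITION 2.1. Put $\ell=\log(1/\theta)$ and $V_s(\xi)=\int e^{sy}\xi(dy)$. Then $U_s:=V_s(\Omega^-)=\prod_i(1+V_s(\xi_i))$, so that
$$EU_s=\exp\Big(\ell\int V_s\,d\nu^-_\alpha\Big),\qquad EU_s^2=\exp\Big(\ell\int(2V_s+V_s^2)\,d\nu_\alpha^-\Big).$$
For $1<\alpha<2$, the measure $\nu_\alpha^-$ is a mixture of Poisson processes on $(-\infty,0]$ with mean measures $z\Lambda_\beta$. The mixing measure is $(\alpha-1)\Gamma(2-\alpha)^{-1}e^{-z}z^{-\alpha}dz$.

Since $\int_{-\infty}^0e^y\Lambda_\beta(dy)=1/(\alpha-1)$, we find $\int V_1\,d\nu_\alpha^-=1$ for $1<\alpha\le2$, and hence also for $\alpha=1$. Thus $E\zeta=EU_1=1/\theta$, and in particular $\zeta$ is finite.

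Let $1<\alpha\le2$ and $s>\beta$. Then $EU_s^2<\infty$: for $\alpha=2$ we have $V_s\le1$, and for $\alpha<2$ the mean of $2V_s+V_s^2$ given $z$ is at most $K(z+z^2)$. Since $\zeta\le e^{s\mathcal E}U_s$, all moments of $\zeta$ of order less than $\alpha$ are finite. This gives the upper bound on the tail.

For the lower bound, consider the sums with a single term. For $\alpha=2$, their number in $(-y,0]$ is Poisson with mean $\ell(e^{y/2}-1)$. For $\alpha<2$, with positive probability some $\xi_i$ has $z\ge1$, and its count in $(-y,0]$ is then Poisson with mean at least $e^{\beta y}-1$. In both cases there is $c>0$ with $P(\Omega^-((-y,0])>ce^{\beta y})\ge c$ for large $y$. Hence $\bar\pi_{\theta,\alpha}(m)\ge c'm^{-\alpha}$ for large $m$.

For $\alpha=1$, this lower bound applies with each exponent $1+1/i$, and Markov's inequality gives the upper bound. □

We now turn to the constructions. Both use the following consequence of Theorem 2 in [2].

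LEMMA 6.3. *Let $(I_a)$ be a finite family of indicators. Suppose that each $a$ has a neighborhood $B_a\ni a$ such that $I_a$ is independent of $(I_b)_{b\notin B_a}$. Put*
$$b_1=\sum_a\sum_{b\in B_a}EI_a\,EI_b,\qquad b_2=\sum_a\sum_{b\in B_a\setminus\{a\}}E(I_aI_b).$$
*Then $(I_a)$ can be coupled with independent Poisson variables having the same means so that the two families differ with probability at most $4(b_1+b_2)$.*

Let $q_j=\lceil\exp(j^4)\rceil$ for $j\ge1$. Let $g_j$ be nonnegative correlation functions on $\mathbb Z$ which vanish for $|k|>m_j$, where $0\le m_j\le\exp(j^{1/8})$. Let $D_J$ be the set of integers $\sum_{j\le J}k_jq_j$ with integer digits $|k_j|\le m_j$. Since $q_{j+1}>4\sum_{i\le j}m_iq_i$, the digits are unique, and $|h|\ge q_j/2$ if the $j$th digit of $h$ is nonzero. Define
$$\rho\Big(\sum_jk_jq_j\Big)=\prod_jg_j(k_j),\qquad\rho=0\ \text{ outside }\bigcup_JD_J.\tag{6.8}$$
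This is a correlation function, because it is a pointwise limit of convolutions of the dilated sequences $g_j$. The gaps between the $q_j$ also ensure that $\rho(h-h')=\prod_jg_j(k_j-k_j')$ for $h,h'\in D_J$ with digits $k_j,k'_j$.

From now on $J=\lfloor L^{1/4}\rfloor$. Then
$$u^2=2J^4(1+O(1/J)),\qquad\log|D_{J+1}|=O(J^{9/8}).\tag{6.9}$$
Put $d_j=1-g_j$. For $j\le J+1$, let $S_j=(S_j(k))_{|k|\le m_j}$ be independent Gaussian vectors with
$$ES_j(k)=-u^2d_j(k),\qquad\operatorname{Cov}(S_j(k),S_j(k'))=u^2\{d_j(k)+d_j(k')-d_j(k-k')\}.\tag{6.10}$$
In particular $S_j(0)=0$. Let $\Xi_{n,j}=\sum_{k\ne0}\delta_{S_j(k)}$ and $P_{n,j}(A)=P(\Xi_{n,j}((-A,\infty))>0)$.

A *test function* is a finite sum $f=\sum_ic_i1_{(y_i,\infty)}$ with $c_i\in[0,\infty]$. We say that $(g_j)$ *generates* a measure $\nu$ if, for all test functions $f$ and all $A,\varepsilon>0$,
$$\sum_{j\le J+1}E\big(1-e^{-\Xi_{n,j}(f)}\big)\to\int(1-e^{-\xi(f)})\,\nu(d\xi),\tag{6.11}$$
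$$\max_{j\le J+1}P_{n,j}(A)\to0,\qquad\sum_{j\le(1-\varepsilon)J}P_{n,j}(A)\to0.\tag{6.12}$$

LEMMA 6.4. *For every $\ell>0$ and $1\le\alpha\le2$, there is a sequence $(g_j)$ which generates $\ell\nu_\alpha$.*

PROOF. We first take $1<\alpha\le2$ and $\beta=1/\alpha$. In preparation for $\alpha=1$, we use only the sufficiently large $j$ in a given arithmetic progression. For all other $j$ we set $m_j=0$, so that $\Xi_{n,j}=0$.

(i) *Choice of $g_j$.* Put $c=1/4$ if $\alpha=2$, and $c=(1-\beta)^2/2$ otherwise. In both cases put $c_1=(1-\beta)/2$. For a constant $\lambda>0$ to be chosen, define $s_j>0$ by
$$s_j^3e^{cs_j^2}=j/\lambda,$$
so that $s_j^2\sim c^{-1}\log j$. Set $g_j(0)=1$ and $g_j(k)=(1-\gamma_j-\mu_j|k|)_+$ for $k\ne0$, where
$$(\gamma_j,\mu_j)=\frac1{2j^4}\times\begin{cases}(0,\ s_j^2),&\alpha=2,\\(s_j^2,\ \bar\Phi(\beta s_j)),&\alpha<2.\end{cases}$$
This is a mixture of white noise and a triangular correlation function. We take $m_j=1/\mu_j$, which grows polynomially in $j$.

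The indices $|k|>m_j/4$ have $d_j(k)\ge1/4$. The probability that $S_j(k)>-A$ for any of them, over all $j\le J+1$, is at most $K\sum_{j\le J+1}m_je^{-u^2/16}\to0$. We may therefore discard them.

Put $w_j=u^2/(2j^4)=(J/j)^4(1+O(1/J))$, $\sigma_j^2=u^2\gamma_j$ and $\kappa_j=u^2\mu_j$. For $0<|k|\le m_j/4$, comparison with (6.10) gives the representation
$$S_j(k)=\sigma_j(G_k-G_0)-\sigma_j^2+W(\kappa_jk).$$
Here the $G_k$ are i.i.d. standard normal, and $W(t)=\sqrt2B(t)-|t|$ for an independent two-sided Brownian motion $B$.

(ii) *A bound for all $j$.* We claim that
$$P_{n,j}(A)\le K_A\,s_j^4\,j^{-1}\exp\{-c_1s_j^2(w_j-1)\},\qquad j\le J+1.\tag{6.13}$$
For $\alpha=2$, this follows from $P_{n,j}(A)\le e^{A/2}\sum_{k\ne0}e^{-\kappa_j|k|/4}$ and $\kappa_j=s_j^2w_j$.

For $\alpha<2$, we have
$$\sum_{k\ne0}E(e^{\beta S_j(k)}\mid G_0)\le K\kappa_j^{-1}\exp(-\beta\sigma_jG_0-\beta\sigma_j^2+\beta^2\sigma_j^2/2).$$
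As in Gallager's bound [10], we apply Markov's inequality conditionally on $G_0$ and use $\min(1,x)\le x^{\alpha-1}$. This yields
$$P_{n,j}(A)\le K_A\kappa_j^{1-\alpha}e^{-(1-\beta)\sigma_j^2/2}\le K_As_j\exp\{-(1-\beta)s_j^2(w_j-\beta)/2\},$$
which is (6.13).

For $j\le(1-\varepsilon)J$ and large $n$, we have $w_j-1\ge\varepsilon$. The right side of (6.13) is then dominated by a summable sequence, and it tends to zero for each fixed $j$. For $j>(1-\varepsilon)J$ it is $O(J^{-1}\log^2J)$. This proves (6.12).

It also allows us to choose $\varepsilon_n\to0$, with $\varepsilon_ns_J^2\to\infty$, such that only the indices
$$(1-\varepsilon_n)J<j\le J+1\tag{6.14}$$
contribute to the limit in (6.11). On this range $w_j\to1$ uniformly.

(iii) *A single index.* Put $\Lambda(f)=\int(1-e^{-f})\,d\Lambda_\beta$. We show that, uniformly over (6.14),
$$E(1-e^{-\Xi_{n,j}(f)})=p_{n,j}\{C_\alpha\Lambda(f)^{\alpha-1}+o(1)\},\tag{6.15}$$
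where $0<C_\alpha<\infty$ and $p_{n,j}$ is defined below. It suffices to argue along an arbitrary sequence $j=j(n)$ in this range, and we omit the subscript $j$.

For $\alpha=2$, let $p_{n,j}=2P(W(\kappa)>0)=2\bar\Phi(\sqrt{\kappa/2})$. The probability that some $|k|\ge2$ has $S(k)>-A$, or that both $k=\pm1$ do, is $O(e^{-\kappa/2})=o(p_{n,j})$. Since $P(W(\kappa)>y)/P(W(\kappa)>0)\to e^{-y/2}$, (6.15) holds with $C_2=1$.

For $\alpha<2$, define $b$ by $\bar\Phi(b)=\kappa$. Then $b=\beta s+o(1/s)$ and $b/\sigma\to\beta$. Let $p_{n,j}=\varphi(\sigma-b)/\sigma$. The variable $V=\sigma(b-\sigma-G_0)$ has density
$$p_{n,j}\exp\{-(1-b/\sigma)v-v^2/(2\sigma^2)\}.$$
Given $V=v$ and $W$, the $S(k)$, $k\ne0$, are independent, with
$$P(S(k)>y\mid V=v,W)=\bar\Phi\big(b+\{y-v-W(\kappa k)\}/\sigma\big).$$
The ratio $\bar\Phi(b+t/\sigma)/\kappa$ tends to $e^{-\beta t}$ locally uniformly. By log-concavity of $\bar\Phi$, it is at most $e^{-\beta't}$ for all real $t$, where $\beta'=\varphi(b)/(\sigma\bar\Phi(b))\to\beta$.

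Now $\kappa\to0$, $\kappa m_j=u^2\to\infty$, and $W(t)/|t|\to-1$ almost surely as $|t|\to\infty$. A Riemann sum argument therefore gives, almost surely,
$$E(1-e^{-\Xi_{n,j}(f)}\mid V=v,W)\to1-\exp\{-e^{\beta v}I\Lambda(f)\},\qquad I=\int_{\mathbb R}e^{\beta W(t)}dt.$$
Since $Ee^{\beta'W(t)}=e^{-\beta'(1-\beta')|t|}$, the mean of the left side over $W$ is at most $\min(1,Ke^{\beta'v})$. As $1/2<\beta<1$, dominated convergence in $v$ applies, and
$$\frac{E(1-e^{-\Xi_{n,j}(f)})}{p_{n,j}}\to E\int_{\mathbb R}e^{-(1-\beta)v}\big(1-e^{-e^{\beta v}I\Lambda(f)}\big)dv=\frac{\alpha\,\Gamma(2-\alpha)}{\alpha-1}\,E(I^{\alpha-1})\,\Lambda(f)^{\alpha-1}.$$
The constant is finite because $EI<\infty$. This proves (6.15).

(iv) *Summation.* In both cases there is a constant $C'_\alpha>0$ such that, uniformly over (6.14),
$$\begin{aligned}p_{n,j}&=(C'_\alpha+o(1))\,s_j^{-1}\exp\{-cs_j^2-(c_1+o(1))s_j^2(w_j-1)\}\\&=(C'_\alpha+o(1))\,\lambda\,\frac{s_J^2}J\exp\Big\{-(4c_1+o(1))\frac{s_J^2}J(J-j)\Big\}.\end{aligned}$$
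If the progression has density $\vartheta$, the sum of these terms tends to $C'_\alpha\lambda\vartheta/(4c_1)$. The constants $C_\alpha$ and $C_\alpha'$ do not depend on $\lambda$. By (2.1) and (6.15), a suitable $\lambda$ gives (6.11) with $\nu=\ell\nu_\alpha$.

(v) *The case $\alpha=1$.* On the progression $j\equiv2^{i-1}\pmod{2^i}$, use the preceding construction for $2^{-i}\ell\nu_{1+1/i}$. By (2.1), for this family $\lim_n\sum_jP_{n,j}(A)\le2^{-i}\ell e^A$.

Removing finitely many $j$ does not affect (6.11) or (6.12). Remove enough of them that $m_j\le\exp(j^{1/8})$ and that $\sum_jP_{n,j}(A)\le2^{1-i}\ell e^A$ for all $n$ and $A=1,\dots,i$. This is possible because the sum then becomes empty for small $n$. The progressions are disjoint, and dominated convergence in $i$ shows that the combined sequence generates $\ell\nu_1$. □

LEMMA 6.5. *Suppose that $(g_j)$ generates $\ell\nu_\alpha$, and let $(X_t)$ have correlation function (6.8). Let $\Omega$ be the sum measure of a Poisson family with intensity $\ell\nu_\alpha$. Fix $x\in\mathbb R$ and condition on $H_0=x$. Then, jointly for finitely many $y$,*
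$$\#\{h\in D_{J+1}\setminus\{0\}:H_h-H_0>y\}\xrightarrow{d}(\Omega-\delta_0)((y,\infty)).$$
*Moreover, for all $A,\varepsilon>0$, with probability tending to one every $h\in D_{J+1}$ with $H_h-H_0>-A$ has all its nonzero digits in positions $(1-\varepsilon)J<j<J$.*

PROOF. Put $Y_h=H_h-H_0$. By (6.8), the vectors $(Y_{kq_j})_{|k|\le m_j}$ for different $j$ are independent given $X_0$. Let $Z_j$ be further independent standard normal variables. Then
$$S_j(k)=Y_{kq_j}+d_j(k)(x-uZ_j)$$
defines independent vectors with the law (6.10). For $h=\sum_jk_jq_j\in D_{J+1}$, put $d(h)=\sum_jd_j(k_j)$ and $\tilde Y_h=\sum_jS_j(k_j)$. We first show that $Y_h$ may be replaced by $\tilde Y_h$.

Suppose that $u^2d(h)>J^{5/4}$. Note that $1-\rho(h)\ge\min(d(h),1)/2$. Each of $Y_h$ and $\tilde Y_h$ is then normal with mean at most $-v/2$ and variance at most $2v$, for some $v\ge J^{5/4}/2$. Each exceeds $-A$ with probability at most $\exp(-J^{5/4}/K)$. By (6.9), with probability tending to one none of these variables exceeds $-A$.

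Suppose now that $u^2d(h)\le J^{5/4}$. Write $\Delta_j=X_{k_jq_j}-X_0$ and $R_h=X_h-X_0-\sum_j\Delta_j$. Before conditioning, (6.8) gives
$$\operatorname{Var}(X_h-X_0)\le2d(h),\qquad\operatorname{Var}\Big(\sum_j\Delta_j\Big)\le2d(h)+d(h)^2,$$
$$\operatorname{Cov}(X_h-X_0,\Delta_j)=d_j(k_j)\Big(1+\prod_{i\ne j}g_i(k_i)\Big)\ge d_j(k_j)(2-d(h)).$$
Hence $\operatorname{Var}R_h\le3d(h)^2$. Also $\operatorname{Cov}(R_h,X_0)=\rho(h)-1+d(h)\in[0,d(h)^2]$.

Given $H_0=x$, the mean and the variance of $uR_h$ are therefore $O(u^2d(h)^2)=O(J^{-3/2})$. By (6.9) and a union bound, the maximum of $|uR_h|$ over these $h$ tends to zero in probability. Since $ud(h)=O(J^{-3/4})$ and
$$|Y_h-\tilde Y_h|\le|uR_h|+d(h)\Big(|x|+u\max_{j\le J+1}|Z_j|\Big),$$
the same is true of the maximum of $|Y_h-\tilde Y_h|$.

It remains to study $\sum_h\delta_{\tilde Y_h}$, which is the sum measure of $(\Xi_{n,j})_j$. Fix $A'>0$ and restrict all configurations to $(-A',\infty)$. On nonzero configurations, the sum over $j$ of the laws of the restrictions is a finite measure. By (6.11), its total mass and the Laplace transforms of its counts converge. It thus converges weakly to the corresponding measure obtained from $\ell\nu_\alpha$. By independence and (6.12), the family of nonzero restrictions converges in law to a finite Poisson family with this intensity.

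Let $G_n=\sum_j\max_kS_j(k)$, where the maximum includes $k=0$. By the convergence just proved, $(G_n)$ is tight. Every term of a sum exceeding $-A$ itself exceeds $-A-G_n$. For large $A'$, the sums above $-A$ are therefore determined by the restrictions to $(-A',\infty)$, with probability arbitrarily close to one.

These finitely many sums depend continuously on the restrictions, and $\Omega-\delta_0$ has no fixed atoms. This proves the first assertion. The second follows from (6.12) and the tightness of $(G_n)$. □

PROOF OF THEOREM 4.2. Take $(g_j)$ from Lemma 6.4 with $\ell=\log(1/\theta)$, and define $\rho$ by (6.8). Write $\mathcal D=D_{J+1}$. For $|h|\le n$ we have $\rho(h)=0$ unless $h\in\mathcal D$, and $|\mathcal D|=n^{o(1)}$. Hence $n^{-1}\sum_{h=1}^n\rho(h)^2\to0$. The spectral measure has no atoms, so the sequence is ergodic [16].

Fix $\tau>0$ and let $\mathcal X=\{1\le t\le n:X_t>u_n(\tau)\}$. For $t\in\mathcal X$, put $C_t=\mathcal X\cap(t+\mathcal D)$, and call $t$ a *peak* if $X_t=\max_{s\in C_t}X_s$. Ties have probability zero.

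The probability that two elements of $\mathcal X$ differ by an element of $(\mathcal D+\mathcal D)\setminus\mathcal D$ is at most $\tau^2|\mathcal D|^2/n\to0$. Outside this event, the relation $s-t\in\mathcal D$ is an equivalence relation on $\mathcal X$, and $\mathcal X$ is the disjoint union of the sets $C_t$ over the peaks $t$.

Apply Lemma 6.3 to $I_{t,C}=1_{\{t\text{ is a peak},\,C_t=C\}}$. As the neighborhood of $(t,C)$, take all $(s,C')$ with $s-t\in\mathcal D+\mathcal D+\mathcal D$. The required independence holds. For two distinct neighbors, the events are disjoint if $s-t\in\mathcal D$, and otherwise $X_s$ and $X_t$ are independent. Thus
$$b_1+b_2\le2\tau^2|\mathcal D|^3/n\to0.$$

Let $l_n=\max D_{J-1}$, which is $o(n)$. Given $t\in\mathcal X$, the law of $H_t$ converges in total variation to that of $-\log\tau+\mathcal E$. The measure $\Omega$ has no positive atom with probability $e^{-\ell}=\theta$, and conditionally on this event it has the law of $\Omega^-$. Integrating Lemma 6.5 over the height of $t$ gives, uniformly in $l_n<t\le n-l_n$,
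$$nP(t\text{ is a peak})\to\theta\tau,\qquad nP(t\text{ is a peak},\ |C_t|=m)\to\theta\tau\,\pi_{\theta,\alpha}(m).\tag{6.16}$$
It also gives $nP(t\in\mathcal X,\ C_t\not\subset[t-l_n,t+l_n])\to0$, uniformly in $1\le t\le n$.

Consequently, with probability tending to one, $\mathcal X$ coincides with the disjoint union of a Poisson family of sets, each lying within distance $l_n$ of its peak. Peaks within $l_n$ of the endpoints of finitely many given intervals are negligible. So (6.16) yields (CP). The restrictions of the Poisson union to $[1,t]$ and to $[t+2l_n+1,n]$ are independent for every $t$. Hence $\alpha_{n,2l_n+1}(\tau)\to0$.

Finally, for large $n$, a lag $h\in\mathcal D$ with $|h|\le n^{1-\varepsilon}$ has all its nonzero digits in positions $j\le(1-\varepsilon/5)J$. By Lemma 6.5, these lags do not contribute to (4.1). At the remaining lags $X_h$ is independent of $X_0$, and they contribute at most $2\tau n^{-\varepsilon}$. □

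PROOF OF COROLLARY 4.1. By Fatou's lemma, the limiting count has a finite second moment, and hence so does $\pi$. Theorem 4.1 gives $\pi=\delta_1$. The counts are uniformly integrable, so their mean $\tau$ equals the limiting mean $\theta\tau$. □

PROOF OF THEOREM 4.3. In this proof $u=u_n(\tau)$, and $u^2\le2L$ for large $n$.

(i) The assumption implies that $\rho(h)\le\rho_*$ for all $h\ge1$, for some $\rho_*\in[0,1)$. Choose $\varepsilon>0$ with $\varepsilon+2\rho_*/(1+\rho_*)<1$. By (6.2), the expected number of pairs of exceedances at lags up to $n^\varepsilon$ tends to zero. At larger lags, $u^2\rho(h)$ is bounded above by a constant that does not depend on $\tau$. Bonferroni's inequality and (6.2) then give $1-e^{-\theta\tau}\ge\tau-K\tau^2$, with $K$ independent of $\tau$. Letting $\tau\to0$ shows that $\theta\ge1$. The reverse inequality always holds.

(ii) *Construction.* Let $b=\Phi^{-1}(\theta)$. For $j\ge j_0$, with $j_0$ large, define $z_j$ and $s_j$ by
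$$\sqrt{z_j}\,e^{z_j^2/2}=2^j,\qquad\sqrt{2s_j}=z_j-b.$$
Then $s_j$ increases to infinity, $s_j+z_j^2=O(j)$, and $s_{j+1}-s_j=O(1)$. Choose numbers $A_j$ such that
$$\log A_j\ge e^{j^2},\qquad\log A_{j+1}\ge(\log A_j)^2,\qquad\inf_{h\ge A_j}\omega(h)\ge s_{j+1}+1.$$
Let $\mu$ be the measure with density $s_j/(x\log^2x)$ on $[A_j,A_{j+1})$, $j\ge j_0$, and put $q(x)=2^j$ on that interval. For large $j_0$, the total mass of $\mu$ is at most $1/2$. Define $\rho(0)=1$ and
$$\rho(h)=\int1_{\{q(x)\text{ divides }h\}}\,(1-|h|/x)_+\,\mu(dx),\qquad h\ne0.\tag{6.17}$$
Each integrand is a product of two correlation functions and has finite support. Thus $\rho$ is a mixture of finitely supported correlation functions, in which white noise has weight at least $1/2$. It has a spectral density bounded away from zero.

We have $\mu([A_{j+2},\infty))\le Ks_j/(\log A_{j+1})^2$. It follows that
$$\rho(h)\le\mu([h,\infty))\le(s_{j+1}+1)/\log h,\qquad2\le h<A_{j+1},\tag{6.18}$$
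which gives the stated decay.

*Decomposition.* Let $j=j(n)$ satisfy $A_j\le n<A_{j+1}$, so that $j\to\infty$ and $j\le\sqrt{\log L}$. Write $X=Y+\sqrt v\,Z$ with $Y$ and $Z$ independent, where $\sqrt v\,Z$ carries the part $n\le x<A_{j+2}$ of (6.17) and $v=\mu([n,A_{j+2}))$. Then $Z_t$ is standard normal. Since $s_j(L^{-1}-L^{-2})\le v\le s_{j+1}/L$, we have $u^2v=2s_j+O(1)$.

Put $I_t=1_{\{X_t>u,\ Z_t\le z_j\}}$. We can write $Z_t=\sqrt vX_t+\sqrt{1-v}\,G$, with $G$ standard normal and independent of $X_t$. As $z_j-u\sqrt v\to b$,
$$nEI_t\to\tau\Phi(b)=\theta\tau.\tag{6.19}$$

*The truncation is rarely active.* If $2^{j+1}$ divides $h$ and $|h|\le n$, then $\operatorname{Cov}(Z_0,Z_h)=1-\kappa|h|$, where $\kappa=v^{-1}\int_n^{A_{j+2}}x^{-1}\mu(dx)\le K/(nL)$. Along each residue class modulo $2^{j+1}$ in $[1,n]$, the increments of $Z$ are therefore independent, with total variance at most $K/L$. Kolmogorov's inequality gives
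$$P\Big(\max_{1\le t\le n}Z_t>z_j\Big)\le2^{j+1}\{\bar\Phi(z_j-1/z_j)+Kz_j^2/L\}\le Kz_j^{-1/2}+o(1)\to0.$$
So, with probability tending to one, the $I_t$ are the exceedance indicators.

*Poisson approximation.* Let $\mathcal D$ be the set of $|h|<n$ such that $2^{j-1}$ divides $h$ or $|h|\le A_{j-1}$. At all other lags $|h|<n$, both $Y$ and $Z$ are uncorrelated. We apply Lemma 6.3 to $(I_t)_{1\le t\le n}$ with neighborhoods $(t+\mathcal D)\cap[1,n]$. Since $A_{j-1}\le e^{\sqrt L}$, we have $|\mathcal D|\le Kn2^{-j}$, and so $b_1\le K2^{-j}\to0$.

To bound $b_2$, we split the lags into three ranges. In the first two we ignore the truncation and use (6.2). The lags $1\le h\le n^{1/4}$ have $\rho(h)\le1/2$ and contribute $O(Ln^{-1/12})$. By (6.18), the lags $n^{1/4}<h\le ne^{-\sqrt L}$ contribute $O(Le^{Ks_j-\sqrt L})$. Both bounds tend to zero.

For $ne^{-\sqrt L}<h<n$, put $u'=(u-\sqrt v\,z_j)/\sqrt{1-v}$, so that $u'\sim u$. Then
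$$E(I_0I_h)\le P\big(X_0>u,\ Y_h/\sqrt{1-v}>u'\big),$$
and
$$0\le\operatorname{Cov}(X_0,Y_h)\le\mu([h,n))+\mu([A_{j+2},\infty))=O(s_jL^{-3/2})=o(u^{-2}).$$
By (6.2), $E(I_0I_h)\le K\bar\Phi(u)\bar\Phi(u')$. The Cauchy–Schwarz inequality gives $u^2\le u'^2+z_j^2$, and hence $\bar\Phi(u')\le Ke^{z_j^2/2}/n$. These lags contribute at most
$$K|\mathcal D|\,e^{z_j^2/2}/n\le Kz_j^{-1/2}\to0.$$

The exceedance indicators are thus within $o(1)$ in total variation of i.i.d. Poisson variables whose means satisfy (6.19). This gives (CP) with $\pi=\delta_1$, and also $\alpha_{n,1}(\tau)\to0$. □

PROOF OF PROPOSITION 5.1. (i) Let $N_{r,i}(\tau)$ be the number of exceedances of $u_r(\tau)$ in the $i$th block of length $r$. Since $u_r(\tau)=u_{kr}(k\tau)$, (CP) shows that, for fixed $k$, the first $k$ counts converge as $r\to\infty$ to independent copies of $Z_{\theta\tau}$. By Proposition 2.1, $EZ_{\theta\tau}=\tau=EN_{r,1}(\tau)$, so the counts are uniformly integrable.

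Let $f(x)=x$ or $f(x)=1_{\{x\le m\}}$. By the law of large numbers for the limit,
$$\lim_{k\to\infty}\ \lim_{r\to\infty}E\Big|\frac1k\sum_{i=1}^kf(N_{r,i}(\tau))-Ef(Z_{\theta\tau})\Big|=0.$$
Divide the $k_n$ blocks into groups of $k$. Stationarity and the triangle inequality give, for every $\tau>0$,
$$\frac1{k_n}\sum_{i=1}^{k_n}f(N_{r_n,i}(\tau))\to Ef(Z_{\theta\tau})\quad\text{in }L^1.\tag{6.20}$$

With $f(x)=x$, this shows that for $0<\varepsilon<\tau$ the empirical threshold lies between $u_{r_n}(\tau+\varepsilon)$ and $u_{r_n}(\tau-\varepsilon)$, with probability tending to one. With $f(x)=1_{\{x\le m\}}$, monotonicity in the threshold then gives $\hat p_n(m)\to P(Z_{\theta\tau}=m)$ in probability for every $m$. The estimators are continuous functions of finitely many $\hat p_n(m)$ on the set $\{0<\hat p_n(0)<1\}$, and they return $\theta$ and $\pi$ at the limiting probabilities. This proves (i).

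(ii) By (6.20), with $s_n$ in place of $r_n$, the blocks contain $(\tau+o_P(1))n/s_n$ exceedances of $u_{s_n}(\tau)$ in total. By (4.1), the expected number of exceedances that share a block with another one is $o(n/s_n)$. Hence $\tilde\pi_n(1)\to1$ in probability. □
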